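\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\ent}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Secret Keys from Jammed Dirty Paper:\\ Where the Deterministic View Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic approximations of Gaussian networks presuppose that doubling all powers changes the capacity by a bounded number of bits. We show that this is false for secret-key agreement via dirty-paper coding in the presence of a cooperative jammer that is nearly as strong as the interference but does not know it. Let $\ell$ be half the logarithm of the interference-to-noise ratio. When the transmitter's link has capacity $o(\ell)$ and the jamming gains have a rational ratio of height $2^{o(\ell)}$, we determine the secret-key capacity to within $o(\ell)$. It follows that on some channels 3~dB is worth $\Omega(\ell/\log\ell)$ bits, and on others it multiplies an arbitrarily large capacity by at least $\sqrt2-o(1)$. With two legitimate receivers and a link of capacity $o(\sqrt\ell)$, we find the order of the gap between the capacity and $\ell/2$ for almost all ratios of the jamming gains. For these ratios too, the value of 3~dB is unbounded over the choice of powers.
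\end{abstract}

\begin{IEEEkeywords}
Cooperative jamming, dirty-paper coding, linear deterministic model, secret-key agreement, sumset inequalities
\end{IEEEkeywords}

\section{Introduction}
Interference that is known non-causally to the transmitter does not reduce the capacity of a Gaussian channel. This is Costa's theorem on dirty paper \cite{Cos}. When an eavesdropper is listening, such interference is even useful: it can hide a message \cite{MVL,CV}, and it can be turned into a secret key \cite{KDW,Bun}.

El-Halabi, Liu, Georghiades, and Shamai \cite{ELGS} studied both uses through the linear deterministic model of \cite{ADT}. By carrying the optimal auxiliary variable over to the degraded Gaussian channel, they found its secrecy capacity to within half a bit. They did the same for the secret-key capacity above a signal-to-noise ratio (SNR) threshold smaller than one. They closed by asking how far this method extends to more complex networks.

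Behind the method lies a premise shared by deterministic models in general: the noise level matters only up to a constant factor. Halving the noise variance, or equivalently doubling all powers, should be worth a bounded number of bits. The known shortcomings of these models leave the premise intact. The linear model can misjudge a network by an unbounded amount, but finer models repair this for relay and interference networks \cite{ADT,AK} and, outside an outage set, for the X-channel \cite{NM}. The discontinuities of the degrees of freedom at rational gains \cite{EO,WSV} reflect a sensitivity to the gains rather than to the noise. In key agreement from scalar Gaussian sources, doubling the public rate is worth at most half a bit \cite{WO}.

In this paper we show that the premise fails when one cooperative jammer \cite{TY} is added to the key agreement model of \cite{KDW,ELGS}. Write $\ell$ for half the logarithm of the interference-to-noise ratio and $\delta$ for the capacity of the transmitter's link. The jammer is nearly as strong as the interference, in the sense of \eqref{eq:ass} below. If $\delta=o(\ell)$ and the jamming gains are in the ratio $p/q$ with $\log|pq|=o(\ell)$, we find the secret-key capacity to within $o(\ell)$. The formula shows that 3~dB can be worth $\Omega(\ell/\log\ell)$ bits, and $\ell^{1-\epsilon}$ bits even if the SNR of every link tends to infinity. With two legitimate receivers, an unbounded gain occurs for almost all ratios of the jamming gains. So no approximation that ignores a constant factor in the noise variance can have a bounded error for these networks. To our knowledge, they are the first Gaussian networks shown to behave in this way.

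Structured jamming has been studied extensively for secret messages \cite{XU,CG,FW}, and our constellations borrow the digit alignment of \cite{CJS} and the monomial alignment of \cite{KL,MOMK}. The new points are the dependence on the rate available for reconciliation and the converses that capture it.

Sec.~\ref{sec:model} describes the Gaussian and the deterministic models, and Sec.~\ref{sec:bounds} develops general bounds. One and two receivers are treated in Secs.~\ref{sec:one} and \ref{sec:two}, respectively. Sec.~\ref{sec:con} contains some final remarks.

\section{Key Agreement on Jammed Dirty Paper}\label{sec:model}
\subsection{Gaussian Model}
At time $i$, the legitimate receiver and the eavesdropper observe
\begin{equation}\label{eq:ch}
\begin{aligned}
Y_1[i]&=hX[i]+gS[i]+bJ[i]+N_1[i]\\
Z[i]&=hX[i]+gS[i]+\theta bJ[i]+N_e[i].
\end{aligned}
\end{equation}
In Sec.~\ref{sec:two} there is a second legitimate receiver, which observes
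\begin{equation}\label{eq:ch2}
Y_2[i]=hX[i]+gS[i]+\xi bJ[i]+N_2[i].
\end{equation}
The interference $S[i]$ and the noises are independent standard Gaussian variables, i.i.d. over time. The gains $h,g,b>0$ and $\theta,\xi\neq0$ are known to all terminals. We write $\theta_1=1$ and $\theta_2=\xi$.

The transmitter chooses the input $X^n$ and a key $K$, from an alphabet of size $2^{O(n)}$, as a random function of $S^n$. The jammer draws $J^n$ independently of everything else, from an arbitrary distribution that is part of the code. Both inputs have unit average power, and there is no public channel. Every legitimate receiver must recover $K$ with vanishing error probability, and $\frac1nI(K;Z^n)$ must tend to zero. The secret-key capacity $C_K$ is the supremum of the achievable rates $\liminf\frac1nH(K)$.

Logarithms are binary. Let
\[
\ell:=\log g\quad\mbox{and}\quad\delta:=\tfrac12\log(1+h^2).
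\]
Throughout, $\ell$ is large and
\begin{equation}\label{eq:ass}
2^{-\sqrt\ell}\le b/g\le\min\{1,h\}.
\end{equation}
In particular $\delta\ge2^{-2\sqrt\ell-1}$, and $b=g$ is allowed when $h\ge1$. \emph{Doubling the powers} means multiplying $(h,g,b)$ by $\sqrt2$, which is the same as halving all noise variances.

\subsection{Linear Deterministic Model}
Let $b=g$ and $\theta=2^t$. In the model of \cite{ADT}, the signals are vectors of about $\ell$ bit levels, added modulo two. The jamming signal reaches the eavesdropper $t$ levels higher than it reaches the receiver. Let the jammer fill alternate blocks of $t$ levels with random bits. The remaining blocks of $S$ are then clean at the receiver and masked at the eavesdropper. They form a key of rate $\ell/2-O(t)$, and the transmitter need not send anything.

\subsection{Differences between the Two Models}
The following informal picture explains the results. Real addition produces a carry at every block boundary, and the transmitter must correct all of these carries with only $\delta$ bits. With a suitable dither, $\gamma$ guard levels reduce the cost of a carry to order $2^{-2\gamma}$. Doubling $\delta$ therefore frees half a level in \emph{every} block, and the number of blocks is unbounded. The main task is to prove that no code avoids the guard levels.

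\section{Upper and Lower Bounds}\label{sec:bounds}
\subsection{Entropy Increments}
All random vectors lie in $\mathbb R^n$ and have finite variance, and $\hh$ denotes differential entropy divided by $n$. A vector $V$ may carry side information $\Omega$, and we write $\ent V:=\hh(V|\Omega)$. A sum carries the side information of all of its terms. Independence and copying refer to a vector together with its side information. For $\ent V$ finite and $B$ independent of $V$, define
\[
\Delta_V(B):=\ent{V+B}-\ent V.
\]
This is the mutual information per dimension between $B$ and $V+B$, given the side information. For independent $V,T,B$ and $c\ne0$, data processing gives
\begin{equation}\label{eq:p1}
0\le\Delta_{V+T}(B)\le\Delta_V(B)=\Delta_{cV}(cB).
\end{equation}
Since $\Delta_V(T+B)=\Delta_V(T)+\Delta_{V+T}(B)$, it follows that
\begin{equation}\label{eq:p2}
\Delta_V(B)\le\Delta_V(T+B)\le\Delta_V(T)+\min\{\Delta_V(B),\Delta_T(B)\}
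\end{equation}
where $\Delta_T(B)$ is omitted if $\ent T$ is not finite.

Let $A^{[m]}$ be the sum of $m$ independent copies of $A$. Call $\Lambda(A):=\frac12\log(2\pi ev)-\ent A$ the \emph{span} of $A$, where $v$ is the variance of $A$ per dimension. By \eqref{eq:p1}, $\ent{A^{[m]}}$ is concave in $m$, as in \cite{KV}. Hence
\begin{equation}\label{eq:p3}
\Delta_{A^{[m]}}(A)\le\frac{\ent{A^{[m+1]}}-\ent A}{m}\le\frac{\Lambda(A)+\frac12\log(m+1)}{m}.
\end{equation}

We also need a bound for dependent terms. Let $V$, $T$ and the pair $(B,B')$ be independent. Then
\begin{equation}\label{eq:p4}
\Delta_V(B+B')\le\Delta_V(B)+\Delta_V(-T)+\Delta_T(B').
\end{equation}
This is a form of Ruzsa's triangle inequality \cite{KM}. It follows from \eqref{eq:p2} and the following inequality, conditioned on the side information:
\[
\hh(V+B-T)+\hh(T+B')\ge\hh(V+B+B',\,T+B')\ge\hh(V+B+B')+\hh(T).
\]

\begin{lemma}\label{lem:dep}
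Suppose that $\Lambda\ge\max\{2,\Lambda(A)\}$ and $\Delta_V(A)\le\epsilon$, where $2^{-\Lambda}\le\epsilon\le\Lambda$. For any $B$ such that the pair $(A,B)$ is independent of $V$,
\[
\Delta_V(B-A)\le\Delta_V(B)+4\sqrt{\Lambda\epsilon}.
\]
In particular, $\Delta_V(-cA)\le4c\sqrt{\Lambda\epsilon}$ for every positive integer $c$.
\end{lemma}
\begin{IEEEproof}
Use \eqref{eq:p4} with $B'=-A$ and $T=-A^{[m]}$, where $m=\lceil\sqrt{\Lambda/\epsilon}\rceil$. By \eqref{eq:p2}, $\Delta_V(-T)\le m\epsilon\le2\sqrt{\Lambda\epsilon}$. Since $m+1\le2^{2\Lambda}$, \eqref{eq:p3} gives $\Delta_T(-A)\le2\Lambda/m\le2\sqrt{\Lambda\epsilon}$. The last claim follows by induction on $c$.
\end{IEEEproof}

\subsection{An Upper Bound}
Given a code, let $N'$ and $N''$ be independent white Gaussian vectors of variance $1/2$ per dimension, and put
\[
V:=hX^n+gS^n+N'\quad\mbox{and}\quad A:=bJ^n+N''.
\]
Let $V$ carry the side information $K$, and let $A$ carry none. The two are independent, $\ent A\ge0$, and $\Lambda(A)\le\ell+1$.

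\begin{proposition}\label{prop:ub}
There is a code for which
\begin{align}
\Delta_V(A)&\le8\delta\label{eq:r1}\\
C_K&\le\Delta_V(\theta A)+O(\delta+1)\label{eq:r2}\\
C_K&\le\ell-\ent V+O(\delta+1)\label{eq:r3}\\
C_K&\le\ent A+\tfrac12\log(1+\theta^2)+O(\delta+1)\label{eq:r4}
\end{align}
with absolute implied constants. With two receivers, also $\Delta_V(\xi A)=O(\delta)$, with a constant that depends only on $\xi$.
\end{proposition}
\begin{IEEEproof}
By Fano's inequality, there is a code with $\frac1nH(K)\ge C_K-1$ for which $\frac1nH(K|Y_k^n)$ and $\frac1nI(K;Z^n)$ are at most $\delta$. We may write $Y_k^n=V+A_k$ with $A_k:=\theta_kbJ^n+N''$. Since $I(K;V)-I(K;Y_k^n)\le n\delta$,
\[
\Delta_V(A_k)=\hh(Y_k^n|K)-\hh(V|K)\le\hh(Y_k^n)-\hh(V)+\delta.
\]
By \eqref{eq:ass} we have $1/g\le h$ and $b/g\le h$, so
\[
\hh(Y_k^n)-\hh(gS^n)\le\tfrac12\log\frac{(g+h)^2+\theta_k^2b^2+1}{g^2}\le\tfrac12\log\big(1+(4+\theta_k^2)h^2\big)\le(4+\theta_k^2)\delta.
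\]
Furthermore,
\[
\hh(gS^n)-\hh(V)=\hh(gS^n|V)-\hh(V|S^n)\le\hh(hX^n+N')-\hh(N')\le2\delta.
\]
Thus $\Delta_V(A_k)\le(7+\theta_k^2)\delta$, which gives \eqref{eq:r1}. By \eqref{eq:p2}, $\Delta_V(\xi A)\le\Delta_V(A_2)+\lceil\xi^2\rceil\Delta_V(N'')=O(\delta)$.

Next write $Z^n=V+A_e$ with $A_e:=\theta bJ^n+N''$. Since $\hh(V)\le\hh(Z^n)$,
\[
\tfrac1nH(K)-2\delta\le\tfrac1n[I(K;V)-I(K;Z^n)]\le\Delta_V(A_e)\le\Delta_V(\theta A)+\Delta_V(A)
\]
which gives \eqref{eq:r2}. The bound \eqref{eq:r3} follows from $\frac1nH(K)-\delta\le\hh(V)-\ent V$ and $\hh(V)\le\hh(Y_1^n)$. Finally, \eqref{eq:r4} follows from \eqref{eq:r2} and
\[
\Delta_V(\theta A)\le\Delta_{N'}(\theta A)\le\ent{\theta A}+\Delta_{\theta N''}(N')=\ent A+\tfrac12\log(1+\theta^2).
\]
\end{IEEEproof}

\subsection{A Lower Bound}
The deterministic model led \cite{ELGS} to the auxiliary variable $hX+gS$. We subtract from it a dither that is smooth in each digit used by the jammer. The resulting rate is given below and derived in Appendix~\ref{app:lb}.

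\begin{proposition}\label{prop:lb}
There is an absolute constant $c_0$ with the following property. Let $\sigma,W,L$ be positive integers, $0<\lambda<1$, and $\alpha_0,\dots,\alpha_L$ real numbers, with $\alpha_{l+1}=\xi\alpha_l$ if there are two receivers. Suppose that
\begin{align}
W\textstyle\sum_l|\alpha_l|&\le b\label{eq:a1}\\
c_0(L+1)/\sigma^2&\le\lambda\delta+(\log(h/\sigma)-5)^+\label{eq:a2}\\
\big|\textstyle\sum_l\alpha_l(x_l+\theta y_l)\big|&\ge\sigma+2h\label{eq:a3}
\end{align}
where \eqref{eq:a3} holds for all integers $|x_l|\le2\sigma W$ and $|y_l|<W$ that are not all zero. Then
\[
C_K\ge(1-\lambda)L\log W-2\delta-\tfrac12\log(2+\theta^2)-3.
\]
\end{proposition}

\section{One Legitimate Receiver}\label{sec:one}
\subsection{Secret-Key Capacity}
For rational $\theta$, the two bounds lead to the same first-order term.

\begin{theorem}\label{thm:one}
Consider the channel \eqref{eq:ch} under \eqref{eq:ass}, with $\theta=p/q$ in lowest terms and $q\ge1$. Let
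\[
\gamma:=\tfrac12\log(\ell/\delta)\quad\mbox{and}\quad w:=\max\{\log q,\ \log|p|-\gamma\}.
\]
Along any sequence of channels with $\ell\to\infty$, $\delta=o(\ell)$ and $\log|pq|=o(\ell)$,
\begin{equation}\label{eq:main}
C_K=\left(\frac{w}{2w+\gamma}+o(1)\right)\ell.
\end{equation}
\end{theorem}

In each period of the optimal scheme, $w$ levels are jammed, $\gamma$ levels serve as a guard, and $w$ levels yield key. For $\theta=2^t$ with $1\le t\le\gamma$ the capacity is $o(\ell)$, although the linear deterministic model promises about $\ell/2$.

\begin{IEEEproof}
The hypotheses and \eqref{eq:ass} give $\gamma\to\infty$ and $\gamma=O(\sqrt\ell)$.

\emph{Achievability.} In Proposition~\ref{prop:lb} take
\[
\lambda=1/\gamma,\quad\sigma=\big\lceil\sqrt{c_0\ell\gamma/\delta}\,\big\rceil,\quad W=\max\{q,\lfloor|p|/(3\sigma)\rfloor\}.
\]
With $d:=W(2\sigma q+|p|)$, let $\alpha_l=(\sigma+2h)qd^l$, and let $L$ be the largest integer with $(\sigma+2h)d^{L+1}\le b$. Then \eqref{eq:a1} holds, and so does \eqref{eq:a2} because $L+1\le\ell$.

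The sum in \eqref{eq:a3} equals $\sigma+2h$ times the integer $\sum_ld^l(qx_l+py_l)$. As $|qx_l+py_l|<d$, this integer vanishes only if every term does. A nonzero solution of $qx+py=0$ has $|y|\ge q$ and $|x|\ge|p|$, and the choice of $W$ excludes one of these. So \eqref{eq:a3} holds. Finally, $\log W=w+O(\log\gamma)$, $\log d=2w+\gamma+O(\log\gamma)=o(\ell)$ and $L\log d=\ell-o(\ell)$. This gives the rate \eqref{eq:main}.

\emph{Converse.} Passing to a subsequence, assume that $C_K/\ell\to\nu$ and $w/\gamma\to\kappa\in[0,\infty]$. Take $V$ and $A$ from Proposition~\ref{prop:ub}. Since $\ent A\le\ent{V+A}\le\ent V+8\delta$, the bounds \eqref{eq:r3} and \eqref{eq:r4} give $\nu\le1/2$. This settles $\kappa=\infty$. For $\kappa<\infty$ we must show that $\nu\le\kappa(1-2\nu)$.

Say that $T$ \emph{absorbs} $B$ if $\Delta_T(B)=o(\ell)$. For vectors of span $O(\ell)$, Lemma~\ref{lem:dep} gives two rules.
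\begin{itemize}
\item[(a)] If $T$ absorbs $B$ and $B'$, which may be dependent, then it absorbs $-B'$, and hence $B\pm B'$.
\item[(b)] If $\Delta_T(B)\le\epsilon$ with $\epsilon\ge2^{-\ell}$, and $c$ is an integer with $c^2\epsilon=o(\ell)$, then $T$ absorbs $cB$.
\end{itemize}

Fix integers $s\ge1$ and $t>2s$, and let $r:=\lfloor2^{\gamma/t}\rfloor$, which tends to infinity. Put $j_0:=t-2s$ and $j_1:=\lceil t(1+\kappa)\rceil$. For $0\le u\le s$ and $0\le j\le j_1$, define
\[
T_{u,j}:=\sum_{i=0}^jr^iA_i^{[r^{3u}]}\quad\mbox{and}\quad f_u(j):=\ent{T_{u,j}}
\]
where all the copies of $A$ are independent. Then $0\le f_u(j)\le\ell+o(\ell)$, and $f_u(j)$ is nondecreasing in $u$ and $j$. We need three more properties.

First, $f_u$ is concave. Indeed, $T_{u,j}$ has a copy of $rT_{u,j-1}$ as an independent summand, so by \eqref{eq:p1}
\[
f_u(j+1)-f_u(j)\le\Delta_{rT_{u,j-1}}\big(r^{j+1}A^{[r^{3u}]}\big)=f_u(j)-f_u(j-1).
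\]

Second, $V$ absorbs $T_{u,j_0}$. We have $\Delta_V(A^{[r^{3u}]})\le8r^{3u}\delta$, and $r^{2i+3u}\delta\le r^{2t-1}\delta\le\ell/r$ for $i\le j_0$. So (b) applies to each term, and \eqref{eq:p2} to their sum. Hence $f_u(j_0)\le\ent V+o(\ell)$. Since $f_u(0)\ge\ent A$, \eqref{eq:r3} and \eqref{eq:r4} give
\begin{equation}\label{eq:slope}
f_u(j_0)-f_u(0)\le\ell-2C_K+o(\ell).
\end{equation}

Third, for $u<s$, $T_{u+1,j_1}$ absorbs $cA^{[r^{3u}]}$ for every integer $|c|<r^{j_1+1}$. By \eqref{eq:p3}, $\Delta_{A^{[r^{3u+3}]}}(A^{[r^{3u}]})=O(\ell/r^3)$. So (b) and \eqref{eq:p1} prove the claim for $c=c_ir^i$ with $0\le c_i<r$. Expanding $|c|$ in base $r$ and using (a) a bounded number of times proves it in general.

Now choose $u<s$ with $f_{u+1}(j_1)-f_u(j_1)\le2\ell/s$, and write $T:=T_{u,j_0}$. Both $|p|$ and $qr^{j_0}$ are at most $2^{w+\gamma}$, which is eventually less than $r^{j_1+1}$. By the third property and \eqref{eq:p2}, $T_{u+1,j_1}$ absorbs $qT+pA$. Therefore
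\begin{align*}
C_K&\le\Delta_V(T)+\Delta_T(\theta A)+o(\ell)\\
&=\ent{qT+pA}-\ent{qT}+o(\ell)\\
&\le f_{u+1}(j_1)-f_u(j_0)+o(\ell)\\
&\le\frac{2\ell}s+\frac{j_1-j_0}{j_0}\big[f_u(j_0)-f_u(0)\big]+o(\ell)
\end{align*}
where the first line uses \eqref{eq:r2} and \eqref{eq:p2}, and the last uses concavity. Substituting \eqref{eq:slope}, we obtain
\[
\nu\le\frac2s+\frac{j_1-j_0}{j_0}(1-2\nu).
\]
Letting $t\to\infty$ and then $s\to\infty$ gives $\nu\le\kappa(1-2\nu)$.
\end{IEEEproof}

\subsection{The Value of Doubling the Powers}
\begin{corollary}\label{cor:one}
Fix $0<\epsilon<1/4$. For each of the following statements, there is a sequence of channels \eqref{eq:ch} with integer $\theta$ and $\ell\to\infty$ on which it holds.
\begin{enumerate}
\item Doubling the powers increases $C_K$ by at least $(1/3-o(1))\,\ell/\log\ell$.
\item Doubling the powers increases $C_K$ by $\Omega(\ell^{1-\epsilon})$, while $b=g$ and $h\to\infty$.
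\item Doubling the powers multiplies $C_K$ by at least $2^{1/2-2\epsilon}$, and the new value tends to infinity.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Start from $g=2^{\ell_0}$, where $\ell_0$ is a large power of two, and double the powers repeatedly. In each case below, \eqref{eq:ass} and $\ell\sim\ell_0$ hold at every step.

1) Start with $h=b/g=\ell_0^{-1/2}$ and $\theta=\ell_0$. Here $w=O(1)$, so $C_K=o(\ell)$. After $\log\ell_0$ doublings, $h=1$ and $w\sim\gamma\sim\frac12\log\ell$, so $C_K\sim\ell/3$. Some step gains at least the average.

2) Start with $b=g$, $h=\ell_0$ and $\theta=\lceil\sqrt{\ell_0}\rceil$. Here $w=o(\gamma)$, so $C_K=o(\ell)$. After $\lceil2\ell_0^\epsilon\rceil$ doublings, $\delta\sim\ell^\epsilon$ and $C_K\sim\epsilon\ell/(1+\epsilon)$. Again some step gains at least the average.

3) Proceed as in 1), but with $\theta=-\lceil\ell_0^{1/2+\epsilon}\rceil$. At the start $\delta=\Theta(1/\ell)$, so \eqref{eq:r1}, \eqref{eq:r2} and Lemma~\ref{lem:dep} give $C_K=O(|\theta|)$. At the end $C_K=\Omega(\ell)$ by Theorem~\ref{thm:one}. Hence one of the $\log\ell_0$ steps multiplies $\max\{C_K,\sqrt{\ell_0}\}$ by at least $2^{1/2-2\epsilon}>1$. After that step the maximum equals $C_K$.
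\end{IEEEproof}

In particular, no function of the gains is within a constant of the secret-key capacity for both of the noise variances $1$ and $1/2$. By contrast, the bounds of \cite{ELGS} show that in the degraded model without a jammer, doubling the powers is worth at most one bit when $h\ge1$.

\section{Two Legitimate Receivers}\label{sec:two}
Rational ratios have measure zero, so one might hope to restore the approximation outside an outage set, as in \cite{NM}. When two receivers must learn the key, the failure occurs for almost every pair of ratios.

\begin{theorem}\label{thm:two}
Consider the channel \eqref{eq:ch}--\eqref{eq:ch2} under \eqref{eq:ass}, and let $\tau:=\log(\sqrt\ell/\delta)$. For almost every $(\xi,\theta)\in\mathbb R^2$ there are positive constants $c_1,c_2,c_3$ such that, whenever $\ell\ge c_3$ and $\tau\ge c_3$,
\[
\frac\ell2-c_2\sqrt{\ell\tau}\le C_K\le\frac\ell2-c_1\sqrt{\ell\tau}.
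\]
\end{theorem}

\begin{corollary}\label{cor:two}
For almost every $(\xi,\theta)$, there are $\epsilon>0$ and a sequence of channels with $b=g\to\infty$ and $h\to\infty$ on which doubling the powers increases $C_K$ by at least $\ell^\epsilon$.
\end{corollary}
\begin{IEEEproof}
Start from $b=g=2^{\ell_0}$ and $h=\ell_0$, where $\tau\sim\frac12\log\ell$. After $\lceil2\ell_0^{1/2-\epsilon}\rceil$ doublings, $\tau\sim\epsilon\log\ell$. If $c_2^2\epsilon<c_1^2/2$, the total gain is $\Omega(\sqrt{\ell\log\ell})$, and some step gains at least the average.
\end{IEEEproof}

The proof of Theorem~\ref{thm:two} uses two lemmas. For a finite multiset $\cB$ of nonzero reals, write $\cB\cdot A:=\sum_{\beta\in\cB}\beta A_\beta$, where the $A_\beta$ are independent copies of $A$. Let $\cB^m$ be the multiset of all $|\cB|^m$ ordered products of $m$ elements. The first lemma says that, after some conditioning, the entropy of $\cB^m\cdot A$ grows only linearly in $m$. Its proof, in Appendix~\ref{app:pl}, adapts the extremal argument of Petridis \cite{Pet}, with conditioning in place of subsets as in \cite{GGMT}. Other entropic forms of Pl\"unnecke's inequality appear in \cite{NNZ}.

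\begin{lemma}\label{lem:pl}
Let $A$ have finite entropy and no side information. Suppose that $1\in\cB$ and $\ent{\cB\cdot A}-\ent A\le D$, where $D>0$. For every integer $m\ge1$, side information can be attached to $A$ so that the resulting $\hat A$ satisfies
\[
\ent A-\ent{\hat A}\le2mD\quad\mbox{and}\quad\ent{\cB^m\cdot\hat A}-\ent{\hat A}\le6mD.
\]
\end{lemma}

The second lemma, proved in Appendix~\ref{app:dio}, provides Diophantine estimates that are uniform in the degree. Polynomials have integer coefficients, and the height is the largest absolute value of a coefficient.

\begin{lemma}\label{lem:dio}
For almost every $(\xi,\theta)$ there is a constant $c$ with the following properties.
\begin{itemize}
\item[(a)] For all integers $m\ge1$ and $r\ge2$, some $P$ of degree at most $cm$ and height at most $r^{cm}$ satisfies $|P(\xi)-\theta|\le r^{-m^2}$.
\item[(b)] For all integers $L\ge1$ and $H\ge2^{cL}$, we have $|P(\xi)+\theta Q(\xi)|\ge H^{-2L-c}$ whenever $P$ and $Q$ are not both zero and have degree at most $L$ and height at most $H$.
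\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
Implied constants depend only on $(\xi,\theta)$. Note that $\delta\le\sqrt\ell$ and, by \eqref{eq:ass}, $\tau=O(\sqrt\ell)$.

\emph{Achievability.} In Proposition~\ref{prop:lb} take $\lambda=\ell^{-1/2}$ and $L=\lceil\sqrt{\ell/\tau}\rceil$, so that $L+1\le\sqrt\ell$. If $\delta\le\ell^{1/4}$, let $\sigma=\lceil\sqrt{c_0\ell/\delta}\rceil$. Otherwise let $\sigma=\lceil(2c_0\sqrt\ell/\delta)^{1/2}\rceil$, in which case $\log(h/\sigma)-5\ge\delta/2$. In both cases \eqref{eq:a2} holds and $\log\sigma=O(\tau)$.

Let $H=2\sigma W$ and $\alpha_l=(\sigma+2h)H^{2L+c}\xi^l$. Choose $W$ as large as possible subject to $(\sigma+2h)H^{2L+c'}\le b$, where $c'$ is a large constant. Then $\log H\sim\frac12\sqrt{\ell\tau}$, which exceeds $cL$ when $c_3$ is large. So \eqref{eq:a1} holds, and \eqref{eq:a3} follows from Lemma~\ref{lem:dio}(b). Since
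\[
L\log W=\ell/2-O(\ell/L+L\tau+\sqrt\ell)=\ell/2-O(\sqrt{\ell\tau})
\]
the lower bound follows.

\emph{Converse.} Let $D:=\max\{\ell/2-C_K,\sqrt\ell\}$. As $\tau$ is large, it suffices to show that $D=\Omega(\sqrt{\ell\tau})$. Take $V$ and $A$ from Proposition~\ref{prop:ub}. By \eqref{eq:r3} and \eqref{eq:r4}, $\ent V-\ent A\le O(D)$.

Let $r:=\lfloor2^{\tau/2}\rfloor$, so that $r^2\delta\le D$. By the first inequality in \eqref{eq:p3},
\[
\Delta_{A^{[r]}}(A)\le\frac{\ent V+8(r+1)\delta-\ent A}{r}=O(D/r).
\]
Also $\Delta_V(A^{[r]})\le8r\delta=O(D/r)$. Applying \eqref{eq:p4} $r$ times with $T=-A^{[r]}$ gives $\Delta_V(-rA)=O(D)$. Let $\cB$ consist of $\xi$, $-r$ and $r$ copies of $1$. Then
\begin{equation}\label{eq:small}
\ent{\cB\cdot A}-\ent A\le\ent V-\ent A+\Delta_V(\cB\cdot A)\le O(D).
\end{equation}

Apply Lemma~\ref{lem:dio}(a) with $m=\lceil\sqrt{\ell/\log r}\rceil$ to obtain $P$ with $|P(\xi)-\theta|\le2^{-\ell}$. By \eqref{eq:p4}, with $B'=(\theta-P(\xi))A$ and $T$ a copy of $N'$,
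\begin{equation}\label{eq:approx}
\Delta_V(\theta A)\le\Delta_V(P(\xi)A)+2.
\end{equation}
Every integer has an expansion in base $-r$ with digits $0,\dots,r-1$. Hence $-P(\xi)$ is a sum of at most $N_*:=r(m'+1)^2$ monomials $\mu=\xi^i(-r)^j$ with $i,j\le m'$, where $m\le m'=O(m)$.

If $mD\ge\ell$ we are done, so assume otherwise. Apply Lemma~\ref{lem:pl} to \eqref{eq:small} with exponent $3m'$, and let $V':=\cB^{3m'}\cdot\hat A$. Both $\ent A-\ent{\hat A}$ and $\ent{V'}-\ent{\hat A}$ are $O(mD)$, and so $\hat A$ has span $O(\ell)$. Since a copy of $\hat A$ is a summand of $V'$, \eqref{eq:p1} gives
\begin{equation}\label{eq:VV}
\Delta_V(V')\le\Delta_V(\hat A)+\ent{V'}-\ent{\hat A}\le8\delta+O(mD).
\end{equation}

Each monomial $\mu$ occurs in $\cB^{3m'}$ at least $r^{m'}$ times. This exceeds $M:=(N_*\ell)^2$, because $m'=\Omega(\ell^{1/4})$. By \eqref{eq:p1} and \eqref{eq:p3}, $\Delta_{V'}(\mu\hat A)=O(\ell/M)$. Subtracting the monomials one at a time with Lemma~\ref{lem:dep}, we find
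\begin{equation}\label{eq:VP}
\Delta_{V'}(P(\xi)\hat A)=O(N_*\ell/\sqrt M)=O(1).
\end{equation}
The chain rule for mutual information gives $\Delta_V(P(\xi)A)\le\ent A-\ent{\hat A}+\Delta_V(P(\xi)\hat A)$. Combining this with \eqref{eq:r2}, \eqref{eq:p2} and \eqref{eq:approx}--\eqref{eq:VP},
\[
\ell/2-D\le C_K\le\ent A-\ent{\hat A}+\Delta_V(V')+\Delta_{V'}(P(\xi)\hat A)+O(\delta+1)=O(mD).
\]
Hence $D=\Omega(\ell/m)=\Omega(\sqrt{\ell\tau})$.
\end{IEEEproof}

The factor $\sqrt\ell$ parallels the growth of sums of transcendental dilates of finite sets \cite{KL,CL}. Those results do not apply here, since the code has arbitrary block length and is observed at finite resolution. The factor $\sqrt\tau$ is what produces Corollary~\ref{cor:two}.

\section{Concluding Remarks}\label{sec:con}
We have shown that the constant-gap picture of \cite{ELGS} for secret keys does not survive the addition of one cooperative jammer. The obstacle is not a defect of any particular deterministic model, because the Gaussian capacity itself changes without bound when the noise variance is halved.

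Secret messages on the channel \eqref{eq:ch} behave differently. By Fano's inequality and the scheme of \cite{CV} applied to blocks, the secrecy capacity is the supremum of
\[
\tfrac1n\big[I(U;Y_1^n)-\max\{I(U;S^n),I(U;Z^n)\}\big].
\]
Halving the noise raises each mutual information by between $0$ and $n/2$, so this capacity changes by at most half a bit. A message can pay for its carries out of its own rate, whereas a key drawn from the interference cannot. Our results do not decide whether 3~dB can be worth an unbounded \emph{message} rate in a fixed multihop network.

\appendices

\section{Proof of Proposition~\ref{prop:lb}}\label{app:lb}
\emph{A smooth digit.} Let $M=\sigma W$. On the integers, define $u(x)=(M-|x|)^+$ and $v(x)=(M+W-|x|)^+$. Let $B_0$ have distribution $u^2/\|u\|^2$. For $|j|\le W$, let $u_j$ be the shift of $u$ by $j$, and put $P_j=u_j^2/\|u\|^2$ and $Q=v^2/\|v\|^2$. We have $0\le v-u_j\le2W$, the support of $v$ has at most $4M$ points, and $\|u\|^2$ and $\|v\|^2$ are $\Theta(M^3)$. So $P_j/Q=O(1)$, and
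\[
\chi^2(P_j\|Q)=O\big(\|\sqrt{P_j}-\sqrt Q\|^2\big)=O\big(\|v-u_j\|^2/\|v\|^2\big)=O(\sigma^{-2}).
\]
Hence $I(J_0;B_0+J_0)\le\max_jD(P_j\|Q)=O(\sigma^{-2})$ for any independent integer $J_0$ with $|J_0|\le W$.

\emph{The signals.} Take the following independent variables: copies $B_0,\dots,B_L$ of the smooth digit, digits $J_0,\dots,J_{L-1}$ uniform on $\{0,\dots,W-1\}$, a standard Gaussian $G$, and $X$ uniform on $[-1,1]$. Let
\[
B=\sigma G+\sum_{l=0}^L\alpha_lB_l,\qquad bJ=\sum_{l=0}^{L-1}\alpha_lJ_l,\qquad U=hX+gS-B.
\]
By \eqref{eq:a1}, $|J|\le1$. In this appendix, $A_k=\theta_kbJ+N_k$ and $A_e=\theta bJ+N_e$.

The sum $B+A_1$ is a function of $\sigma G+N_1$ and the digit sums $B_l+J_l$, where missing digits are zero. Likewise, $B+A_2$ is a function of $\sigma G+N_2$ and the sums $B_l+J_{l-1}$. Thus $\Delta_B(A_k)\le c_0(L+1)/\sigma^2$ for an absolute $c_0$, and by \eqref{eq:a2} this is at most $2\delta$.

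By \eqref{eq:a3}, the pair $(B+\theta bJ,\lfloor G\rfloor)$ determines all the digits, and $(B-hX,\lfloor G\rfloor)$ determines the $B_l$. Since $H(\lfloor G\rfloor)\le3$,
\begin{align*}
\Delta_B(A_e)&\ge\Delta_B(\theta bJ)\ge L\log W-3\\
\Delta_B(-hX)&\ge\big(I(X;\sigma G-hX)-3\big)^+\ge(\log(h/\sigma)-5)^+.
\end{align*}
Now $Y_k-U=B+A_k$ and $Z-U=B+A_e$. Also $I(B+A_e;Z)\le I(A_e;Z)\le\frac12\log(2+\theta^2)$. Therefore
\begin{align}
I(U;S)-I(U;Y_k)&\le\Delta_B(A_k)-\Delta_B(-hX)\le\lambda\delta\label{eq:pub}\\
I(U;Y_k)-I(U;Z)&\ge L\log W-3-2\delta-\tfrac12\log(2+\theta^2).\label{eq:key}
\end{align}

\emph{The code.} Use these signals during a fraction $1-\lambda$ of the time. In the remaining time the jammer is silent, and Costa's code \cite{Cos} carries a public message to all legitimate receivers. Any public rate below $\lambda\delta/(1-\lambda)$ per symbol of the first phase is available.

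The rest is the standard one-way protocol \cite{CN,KDW}, which we recall in the form given by \cite{YAG}. Quantize $U$ finely, so that \eqref{eq:pub} and \eqref{eq:key} change arbitrarily little. Assign independent random bin indices $F,\Phi,K$ to $U^n$. The rate of $F$ is below $H(U|S)$, that of $(F,\Phi)$ is just above $\max_kH(U|Y_k)$, and that of $(F,\Phi,K)$ is just below $H(U|Z)$. By \eqref{eq:pub}, this can be done with $\Phi$ as the public message.

Each receiver can decode $U^n$ from $(F,\Phi,Y_k^n)$. In total variation, $F$ is asymptotically independent of $S^n$, and $(F,\Phi,K)$ is asymptotically uniform and independent of $Z^n$. We may therefore fix a good value of $F$ and let the transmitter draw $(U^n,X^n)$ from its conditional distribution given $(S^n,F)$. The second phase reveals at most $\Phi$. The key rate approaches $1-\lambda$ times $\min_kI(U;Y_k)-I(U;Z)$, and \eqref{eq:key} completes the proof.

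\section{Proof of Lemma~\ref{lem:pl}}\label{app:pl}
Let $\rho=1+1/m$ and $\epsilon=D/(2|\cB|^m)$. For side information $\Omega$ with $I(A;\Omega)<\infty$, let $\hat A$ be $A$ carrying $\Omega$, and put $u_j=\ent{\cB^j\cdot\hat A}-\ent{\hat A}\ge0$. The functional
\[
\Psi(\Omega):=\rho\ent{\hat A}-\ent{\cB\cdot\hat A}=\ent{\hat A}/m-u_1
\]
is at most $\ent A/m$. Choose $\Omega$ within $\epsilon$ of its supremum. Comparison with trivial side information gives
\begin{equation}\label{eq:u1}
(\ent A-\ent{\hat A})/m+u_1\le D+\epsilon
\end{equation}
which proves the first claim.

Let $Y$, with side information $\Omega_Y$ and $\ent Y$ finite, be independent of $\hat A$, and let $c\neq0$. Replace $\Omega$ by $(\Omega,\Omega_Y,Y+cA)$. This lowers $\ent{\hat A}$ by exactly $\Delta_Y(c\hat A)$. The new side information of $\cB\cdot\hat A$ determines $\sum_\beta\beta(Y_\beta+cA_\beta)$, so $\ent{\cB\cdot\hat A}$ is lowered by at least $\Delta_{\cB\cdot Y}(c\,\cB\cdot\hat A)$. As $\Psi$ cannot increase by more than $\epsilon$,
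\begin{equation}\label{eq:step}
\Delta_{\cB\cdot Y}(c\,\cB\cdot\hat A)\le\rho\,\Delta_Y(c\hat A)+\epsilon.
\end{equation}

For $j<m$, list the elements of $\cB^j$ as $a_1=1,a_2,\dots$. For each $i\ge2$, use \eqref{eq:step} with $Y=\{a_1,\dots,a_{i-1}\}\cdot\hat A$ and $c=a_i$. On summing over $i$, both sides telescope:
\[
u_{j+1}-u_1\le\rho u_j+|\cB|^j\epsilon.
\]
With \eqref{eq:u1} this gives $u_{j+1}\le\rho u_j+2D$. Since $u_0=0$, we conclude that $u_m\le2emD\le6mD$.

\section{Proof of Lemma~\ref{lem:dio}}\label{app:dio}
We first show that, for almost every $\xi$, every nonzero $P$ of degree at most $k$ and height at most $H\ge2$ satisfies
\begin{equation}\label{eq:tr}
\log\frac1{|P(\xi)|}\le\frac74k\log H+O(k^2+\log H)
\end{equation}
with a constant depending only on $\xi$. The argument uses discriminants and resultants, as in the classical work on Mahler's problem \cite{Vol,Spr}.

Restrict $\xi$ to a bounded interval. Suppose first that $P$ is irreducible, of degree $k\ge1$ and Mahler measure at most $2^m$, where $m\ge1$ is an integer. Order its roots $\beta_i$ by increasing distance from $\xi$, and let $u_i=(-\log|\xi-\beta_i|)^+$, with $u_2=0$ if $k=1$. Then $|P(\xi)|\ge2^{-\sum u_i}$. We bound this sum in three steps.

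1) There are $2^{km+O(k^2+m)}$ such polynomials. By a union bound, $u_1\le km+O(k^2+m)$ for all of them, outside a set of $\xi$ of measure $O(2^{-k-m})$.

2) The discriminant is a nonzero integer, and $|\beta-\beta'|\le2\max\{1,|\beta|\}\max\{1,|\beta'|\}$. So any subproduct of $\prod_{i<j}|\beta_i-\beta_j|$ is at least $2^{-km-k^2}$. Since $|\beta_i-\beta_j|\le2^{1-u_j}$ when $i<j$ and $u_j>0$, we get $\sum_j(j-1)u_j\le km+O(k^2)$.

3) For two such polynomials $P\ne\pm P'$, the resultant shows in the same way that any subproduct of $\prod_{i,j}|\beta_i-\beta_j'|$ is at least $2^{-2km-k^2}$. Let $\eta=2^{-km/2-k^2-2}$ and $2^{-u}\le\eta$. In an interval of length $\eta$, at most one polynomial, up to sign, can have $u_2>u$ at some point. Otherwise four of the differences would be at most $3\eta$. So the points where $u_2>u$ for some polynomial have measure $O(k2^{-u}/\eta)$. Hence $u_2\le km/2+O(k^2+m)$ outside a set of measure $O(2^{-k-m})$.

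By the Borel--Cantelli lemma, almost every $\xi$ is transcendental and lies in finitely many exceptional sets. For such $\xi$ and all $k,m$,
\[
\sum_iu_i\le u_1+\frac{u_2}2+\frac12\sum_j(j-1)u_j\le\frac74km+O(k^2+m).
\]
For general $P$, apply this to each irreducible factor. The Mahler measure is multiplicative and at most $\sqrt{k+1}\,H$, so the exponents $m$ of the factors can be chosen with sum at most $\log H+2k$. This proves \eqref{eq:tr}.

\emph{Part (a).} By the pigeonhole principle and \eqref{eq:tr}, there are integer constants $k_0$ and $C$ with the following property. For each $k\ge k_0$, some $P_k$ of degree at most $k$ and height at most $r^k$ has $|P_k(\xi)|=r^{-e_k}$, where $k^2/2\le e_k\le Ck^2$. Put $e_*=Ck_0^2$.

Given an integer $j\ge0$, start with the remainder $e=j$. While $e\ge e_*$, select the factor $P_k$ with $k=\lfloor\sqrt{e/C}\rfloor$ and replace $e$ by $e-e_k$. As $e/(8C)\le e_k\le e$, the remainders decrease geometrically, and the selected $k$ have sum $O(\sqrt j)$. The product $F_j$ of the selected factors thus has degree $O(\sqrt j)$ and height $r^{O(\sqrt j)}$, and
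\[
r^{-j}\le|F_j(\xi)|\le r^{e_*-j}.
\]
Now reduce $\theta$ successively modulo $F_j(\xi)$ for $j=0,\dots,m^2+e_*$. The first quotient is $O(1)$, the others are at most $r^{e_*+1}$ in absolute value, and the final remainder is at most $r^{-m^2}$. The corresponding integer combination of the $F_j$ is the required polynomial.

\emph{Part (b).} Let $H\ge2^{CL}$, with $C$ large. By \eqref{eq:tr}, a nonzero polynomial of degree at most $k\le L$ and height at most $2H$ has absolute value at least $H^{-2k-C}$ at $\xi$. This settles the case $Q=0$.

Let $N(x)$ count the $P$ of degree at most $L$ and height at most $H$ with $|P(\xi)|\le x$. If $2x<H^{-2k-C}$, such a $P$ is determined by its coefficients in degrees above $k$, so $N(x)\le(2H+1)^{L-k}$. Take the largest such $k\ge0$, or the trivial count if there is none. This gives
\[
N(x)\le H^{L+O(1)}\sqrt x\quad\mbox{for }x\ge H^{-2L-C}.
\]

Let $\eta=H^{-2L-C'}$ with $C'\ge C$, and consider the $|\theta|\le H$ for which $|P(\xi)+\theta Q(\xi)|<\eta$ with $Q\ne0$. If $x\le|Q(\xi)|<2x$, where $x\ge H^{-2L-C}$, then $|P(\xi)|\le3Hx$. These pairs account for a set of $\theta$ of measure at most
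\[
N(2x)N(3Hx)\cdot2\eta/x\le H^{O(1)-C'}.
\]
There are $O(L\log H)$ dyadic values of $x$, so the total is at most $H^{-3}$ when $C'$ is large. This is summable over $H$ and $L\le\log H$. By the Borel--Cantelli lemma, almost every $\theta$ has only finitely many exceptional pairs $(L,H)$, and enlarging $c$ removes them. Fubini's theorem completes the proof.

\end{document}
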